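# Polynomial-time combination of multiple diagnostic tests under a misspecified monotone density ratio model, with application to ROC estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the monotone density ratio model, one linear combination of biomarkers has the best possible ROC curve. Likelihood methods find it by a nonconvex search, and their theory takes the model to be exact. We address computation and misspecification together. Let $d$ be the number of biomarkers and $N$ the smaller sample size. Let $\zeta$ be the mean width of the narrowest pair of monotone single-index functions that enclose the disease probability. For every pair of biomarker distributions, we compute in polynomial time one linear combination whose entire ROC curve is, with high probability, within Lévy distance $C(L\zeta+L^2\sqrt{d/N})$ of the unrestricted optimal curve. Here $L$ is the logarithm of a chosen number $\kappa\ge N$ that bounds the slopes of the enclosing functions; the probability that the biomarker vector is longer than $\kappa$ is included in $\zeta$. Apart from the powers of $L$, no method can improve either term. The same bound holds for estimating the optimal ROC curve and AUC. For bounded biomarkers and a symmetric bound on the label noise, a randomized nonlinear rule also attains the benchmark error of the Massart generalized linear model at a nearly parametric rate, without knowing the link.

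## 1 Introduction

A panel of biomarkers becomes a diagnostic test once it is reduced to a single score. Let $f$ and $g$ be the densities of the $d$ biomarkers among diseased and healthy subjects. By the Neyman–Pearson lemma, $f/g$ has the highest ROC curve of all scores (McIntosh and Pepe 2002). The practical problem is to find a simple score that comes close to this curve at every specificity.

Su and Liu (1993) treated normal biomarkers, and Qin and Zhang (2010) took $\log(f/g)$ to be linear. Chen et al. (2016) relaxed this to
$$\frac{f(x)}{g(x)}=\phi(\beta^\top x),\tag{1}$$
with $\phi$ unknown and nondecreasing. Zheng, Li and Yu (2026) introduced a maximum smoothed likelihood estimator for (1). For fixed $d$ and under smoothness conditions, they obtained a rate of at best $n^{-1/3}$ for the ROC curve and AUC. They maximize a profile likelihood by numerical search, and they list scalability and sharper rates as open problems. Their motive for adopting (1) is robustness to misspecification, but their theory assumes that (1) holds exactly.

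Computation and misspecification are closely linked. Exhaustive search finds the best linear rules at rate $\sqrt{d/N}$ for any data, but takes time exponential in $d$. Under lattice hardness assumptions, no polynomial-time method can do appreciably better than guessing, even when some halfspace has a very small error (Tiegel 2023). Closeness to (1) in total variation is therefore not enough for efficient computation.

Several special cases are known to be tractable. The Isotron algorithm handles the exact model, with a cost polynomial in the Lipschitz constant of the link (Kalai and Sastry 2009; Kakade et al. 2011). Hu, Tian and Yang (2024) extend it to arbitrary data, with guarantees for matching losses of Lipschitz links. Step links correspond to halfspaces with random label noise (Blum et al. 1998; Cohen 1997). Covariate-dependent, or Massart, noise is treated at one operating point by Diakonikolas, Gouleakis and Tzamos (2019), Chen et al. (2020), Diakonikolas, Kane and Tzamos (2021) and Chandrasekaran et al. (2025).

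In this paper, we measure misspecification by the mean width $\zeta_\kappa$ of a monotone single-index bracket around the disease probability. We compute in polynomial time one linear score whose whole ROC curve is within $C(L\zeta_\kappa+L^2\sqrt{d/N})$ of the optimum. The constant is universal, and the scale $\kappa$ of the biomarkers and of the bracket slopes enters through $L\asymp\log\kappa$. We also prove a lower bound that matches up to the powers of $L$. We know of no earlier polynomial-time guarantee of this kind under misspecification.

The method borrows several tools. These are continuous exponential weights (Cover 1991; Kalai and Vempala 2002), and the forecasting step of Foster (1999), which Okoroafor, Kleinberg and Kim (2025) use for many losses at once. Weighting by an inverse scale is related to Chandrasekaran et al. (2025). Converting a nonlinear rule into a linear one has a precedent in Chen et al. (2020). The main new steps are Lemmas 4 and 5. The first controls all operating points by an argument of John–Nirenberg (1961) type. The second is a convex constraint that the bracketing direction satisfies exactly, although the model is wrong.

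Section 2 defines the misspecification and the loss. Section 3 gives the algorithm, and Section 4 its properties. Section 5 treats the ROC curve and AUC, and Section 6 discusses limitations. All proofs are in the Appendix.

## 2 Misspecification and the ROC Loss

Let $X_1,\dots,X_n\sim F$ and $Y_1,\dots,Y_m\sim G$ be independent, where $F$ and $G$ are arbitrary distributions on $\mathbb R^d$. Let $f$ and $g$ be their densities with respect to $F+G$, and put $N=\min(n,m)\ge2$. Let $D$ be a fair coin, with $Z\sim F$ if $D=1$ and $Z\sim G$ if $D=0$. Then
$$p=p(Z)=P(D=1\mid Z)=\frac{f(Z)}{f(Z)+g(Z)}.$$
Model (1) says that $p=\theta(\beta^\top Z)$ for a nondecreasing $\theta$.

Fix $\kappa\ge N$ and put $L=\lceil\log_2\kappa\rceil$. A *bracket* consists of a unit vector $\beta$ and nondecreasing $\kappa$-Lipschitz functions $\theta_-\le\theta_+$, with values in $[0,1]$, such that
$$\theta_-(\beta^\top Z)\le p(Z)\le\theta_+(\beta^\top Z)\quad\text{almost surely.}$$
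Inside the bracket, $p$ is arbitrary. With $|\cdot|$ the Euclidean norm, define
$$\zeta_\kappa=\inf_{\text{brackets}}E\{\theta_+(\beta^\top Z)-\theta_-(\beta^\top Z)\}+P(|Z|>\kappa).$$
The following lemma covers discont-inuous links, nonlinear indices, and labelling errors that depend on the biomarkers.

**Lemma 1.** *Let $\theta:\mathbb R\to[0,1]$ be nondecreasing, let $|\beta|=1$, and let $\xi(Z)$ be real valued with density at most $B$. If $|p-\theta(\xi(Z))|\le\epsilon_1$ and $|\xi(Z)-\beta^\top Z|\le\epsilon_2$ almost surely, then*
$$\zeta_\kappa\le2\epsilon_1+B(4\epsilon_2+1/\kappa)+P(|Z|>\kappa).$$

A threshold rule for a score $T$ declares disease when $T>t$, and with some fixed probability when $T=t$. Let $\mathrm{ROC}_T(s)$ be the largest true positive rate of such a rule with false positive rate at most $s$. In particular, $\mathrm{ROC}_T(s)=1$ for $s\ge1$. Let $\mathrm{ROC}^*=\mathrm{ROC}_p$ be the optimal curve. Our loss is the Lévy distance
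$$\Delta(T)=\inf\{\epsilon\ge0:\ \mathrm{ROC}_T(s+\epsilon)\ge\mathrm{ROC}^*(s)-\epsilon\ \text{ for all }s\in[0,1]\}.$$
It measures how closely thresholds on $T$ can match every possible test in both sensitivity and specificity. We write $\Delta(b)$ for the score $b^\top z$. If $f/g$ is bounded, then $\mathrm{ROC}_T$ is Lipschitz with constant $\sup f/g$, so
$$\sup_s\{\mathrm{ROC}^*(s)-\mathrm{ROC}_T(s)\}\le(1+\sup f/g)\,\Delta(T).\tag{2}$$
Throughout, $C$ denotes a universal constant whose value may change.

## 3 Computational Algorithm

The first stage learns nonlinear risk forecasts. The second uses them to find a linear score.

Toss $N$ fair coins and, for each, take the next unused observation from the corresponding sample. This gives $N$ independent copies of $(Z,D)$. Discard those with $|Z|>\kappa$, and divide the remaining $Z$ by $\kappa$. Split $N/2$ of these observations into three equal parts. We ignore rounding. If too few observations remain, or $L^2\sqrt{d/N}$ exceeds a small universal constant, return any vector.

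Both stages keep distributions on Euclidean unit balls, initially uniform. To *update with $\ell$* is to multiply the density by $e^\ell$ and renormalize. Each $\ell$ will be concave and $C\kappa^4$-Lipschitz.

A density on the unit ball of $\mathbb R^k$ with a concave $\Lambda$-Lipschitz logarithm can be sampled within total variation $\epsilon$ at a cost polynomial in $k$, $\log(2+\Lambda)$ and $\log(1/\epsilon)$ (Lovász and Vempala 2006). The cost counts function evaluations and arithmetic operations. Below, $C_1$ is a large universal constant and $\eta_0$ a small one. A *Monte Carlo mean* is an average over $C_1N^2L$ draws. Let $\Gamma=\{0,1/N,\dots,1\}$.

### 3.1 Risk forecasts

For each pair $j=(c_1,c_2)$ in $\Gamma$ with $c_1\le c_2$, put $I_j=[c_1,c_2]$ and $r_j(q)=\min(q-c_1,c_2-q)$. Keep a distribution $\pi_j$ on the unit ball of $\mathbb R^{d+1}$. A point $\omega$ of this ball represents the affine function $U_\omega(z)=\kappa^4\omega^\top(z,1)$. Process $N_1$ observations in turn.

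- **Step 1.** On seeing $Z$, compute Monte Carlo means $a_j$ of $U_\omega(Z)$ and $s_j$ of $|U_\omega(Z)|$, using the same draws from $\pi_j$. Put $w_j=1/\max(1,s_j)$. The *test functions* are $h_j(q)=w_ja_jI(q\in I_j)$, together with $\pm1$ and $\pm I(q>c)$ for $c\in\Gamma$.

- **Step 2.** Give each test function a weight proportional to $\exp\{\sqrt{L/N_1}\sum(D-Q)h(Q)\}$, where the sum is over its values in earlier rounds. Let $H$ be the weighted average of the test functions. If $H(0)\le0$, forecast $Q=0$. Otherwise, if $H(1)\ge0$, forecast $Q=1$. Otherwise find adjacent grid points with $H(q)>0\ge H(q+1/N)$, and randomize $Q$ between them so that $EH(Q)=0$.

- **Step 3.** On seeing $D$, update each $\pi_j$ with
$$\ell_j(\omega)=\sqrt{dL/N_1}\;w_jI(Q\in I_j)\big\{(D-Q)U_\omega(Z)-r_j(Q)(|U_\omega(Z)|-1)_+\big\}.$$

At the end, freeze the state at the start of a uniformly chosen round. Steps 1 and 2 then define a randomized forecast $Q$ for any new $Z$.

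Run this procedure on $3L$ disjoint equal blocks of the first part of the data. Attach the resulting forecasts $Q_1,\dots,Q_{3L}$, with fresh randomization, to each observation in the other two parts.

### 3.2 The linear combination

The second part is a reference sample, with empirical measure $\hat P$. For a level $c$ and a set $A$, put $\hat S_+(A)=\hat P\{(D-c)I_A\}$ and $\hat S_-(A)=-\hat S_+(A)$. A *run* keeps a distribution $\pi$ on the unit ball of $\mathbb R^d$ and repeats the following round.

**Step 1: find misranked subjects.** Let $b$ be a Monte Carlo mean of $\pi$. Over $c\in\Gamma$, $t\in\mathbb R$ and $l\le3L$, maximize $\min\{\hat S_+(A),\hat S_-(B)\}$, where
$$A=\{Q_l>c,\ b^\top Z\le t\},\qquad B=\{Q_l\le c,\ b^\top Z\ge t\}.$$
Call the maximum $\hat M$, and record $(b,\hat M)$. Stop if $\hat M\le1/N$. Otherwise put
$$h=1/4000,\qquad\delta_0=\hat M/(7L),\qquad\delta=h\delta_0/2,\qquad\sigma=2.$$

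**Step 2: localize them.** Draw $\beta_1,\dots,\beta_J$ from $\pi$, with $J=C_1L$. Distances and balls now refer to the seminorm
$$\|z\|=|b^\top z|+J^{-1}\textstyle\sum_i|\beta_i^\top z|.$$
Write $A^\dagger=A\cap\{b^\top Z\in I\}$, where $I$ maximizes $\hat S_+$ of this set over all intervals of length at most $h\sigma$. Define $B^\dagger$ in the same way with $\hat S_-$. Repeat the following until a pair is selected.

- (a) If $\sigma\le\kappa^{-4}$, select $(A^\dagger,B^\dagger)$. Select it also if the mean distance between a reference point of $A^\dagger$ and one of $B^\dagger$ is at least $\sigma/8$.
- (b) Otherwise let $O$ be the ball of radius $\sigma/2$ about the mean of the reference points of $A^\dagger$. If $\hat S_+(A\setminus O)\ge\delta_0$, select $((A\setminus O)^\dagger,B^\dagger)$. Failing that, if $\hat S_-(B\setminus O)\ge\delta_0$, select $(A^\dagger,(B\setminus O)^\dagger)$.
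- (c) Otherwise replace $(A,B,\sigma)$ by $(A\cap O,B\cap O,\sigma/2)$.

Rename the selected pair $(A,B)$, and put $\hat S_A=\hat S_+(A)$ and $\hat S_B=\hat S_-(B)$.

**Step 3: update.** Take a fresh observation $(Z,D)$. If it lies in $A$, read on until another observation $(Z',D')$ lies in $A$, and put
$$W=\frac{3\delta}{2\hat S_A}(D-D')(Z-Z').$$
If it lies in $B$, do the same with $B$. Otherwise put $W=0$. Next, with probability $\delta$, read on to obtain fresh points $Z_A\in A$ and $Z_B\in B$, and put $V=Z_A-Z_B$. Otherwise put $V=0$. Update $\pi$ with
$$\ell(\beta)=\frac{\eta_0\delta}{\sigma}\Big\{\beta^\top(W+V)-\frac14|\beta^\top V|\Big\}.\tag{3}$$

Perform $L$ runs, taking their fresh observations from disjoint equal blocks of the third part. A run ends when it stops or exhausts its block. The estimator $\hat\beta$ is the recorded $b$ with the smallest $\hat M$. The procedure does not use $\zeta_\kappa$.

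## 4 Finite-Sample Properties

**Theorem 1.** *For all distributions $F$ and $G$ on $\mathbb R^d$ and every $\kappa\ge N$, the estimator $\hat\beta$ is computed in a number of arithmetic operations polynomial in $N$, $d$ and $L$. With probability at least $1-C/N$,*
$$\Delta(\hat\beta)\le C\Big(L\,\zeta_\kappa+L^2\sqrt{d/N}\Big).$$

The next result shows that both terms are needed, even with nonlinear scores and unlimited computation.

**Theorem 2.** *Let $2\le d\le N\le\kappa$ and $0\le\zeta\le1$. For every score $\hat T$ computed from the two samples,*
$$\sup_{(F,G):\,\zeta_\kappa\le\zeta}E\,\Delta(\hat T)\ge C^{-1}\Big(\zeta+\sqrt{d/N}\Big).$$

**Remark 1.** Suppose that (1) holds with $|\beta|=1$, that $\beta^\top Z$ has density at most $N^a$, and that $E|Z|\le N^a$, where $a\ge0$. With $\kappa=N^{a+1}$, Lemma 1 gives $\zeta_\kappa\le2/N$. The rate is then $\log^2N\sqrt{d/N}$, with no smoothness of $f$, $g$ or $\phi$. This rate persists under any departure from (1) with $\zeta_\kappa=O(\sqrt{d/N})$.

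**Remark 2.** Theorem 1 also applies when the form of the combination is unknown. Let $p=\theta(\xi(x))$ on $[0,1]^k$, where $\theta$ is any nondecreasing function, $\xi$ is Hölder of order $s$, and $\xi(Z)$ has a bounded density. Append to $x$ a piecewise polynomial basis of size $d$, which approximates $\xi$ uniformly within $O(d^{-s/k})$. Take $d\asymp N^{k/(2s+k)}$ and $\kappa=N^2$. Lemma 1 and Theorem 1 give the rate $N^{-s/(2s+k)}\log^2N$. A result for the exact model would not apply here, since the finite expansion need not satisfy (1).

In one important case, the benchmark can be attained with leading constant one. Suppose that the labels are at least as reliable as a symmetric link predicts, and are otherwise arbitrary.

**Theorem 3.** *Let $(Z_i,D_i)$, $i\le N$, be independent copies of any pair $(Z,D)$ with $D\in\{0,1\}$ and $|Z|\le\kappa$, and let $p=P(D=1\mid Z)$. Put $u=\beta^\top Z-t$, where $|\beta|=1$ and $|t|\le\kappa$. Suppose that*
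$$(p-1/2)\operatorname{sign}(u)\ge\psi(|u|)$$
*for an unknown nondecreasing $\psi:[0,\infty)\to[0,1/2]$. Run Section 3.1 once on the rescaled data, with $N_1=N$. The randomized rule $I(Q>1/2)$ has expected misclassification probability at most*
$$\frac12-E\{\psi(|u|)I(|u|\ge1/\kappa)\}+CL^{3/2}\sqrt{d/N}.$$

This is the Massart generalized linear model of Chen et al. (2020). For margin $\gamma$ and a known link, Chandrasekaran et al. (2025) come within $\epsilon$ of the benchmark with $\tilde O(\gamma^{-2}\epsilon^{-4})$ observations. They ask about removing the extra $\epsilon^{-2}$ and about unknown links. Theorem 3 needs $\tilde O(d/\epsilon^2)$ observations, does not know the link, and depends only logarithmically on $\gamma$. Unlike theirs, its rule is not a halfspace.

## 5 Estimation for ROC and AUC

Compute $\hat\beta$ from half of each sample. Let $\widehat{\mathrm{ROC}}$ be the empirical ROC curve of $\hat\beta^\top z$ on the other halves, and let $\widehat{\mathrm{AUC}}$ be its area. Write $\mathrm{AUC}^*$ and $\mathrm{AUC}(\hat\beta)$ for the areas under $\mathrm{ROC}^*$ and $\mathrm{ROC}_{\hat\beta}$.

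**Corollary 1.** *For all $F$ and $G$, with probability at least $1-C/N$, each of the following is at most $C(L\zeta_\kappa+L^2\sqrt{d/N})$:*

- *(a) the Lévy distance between $\widehat{\mathrm{ROC}}$ and $\mathrm{ROC}^*$;*
- *(b) $\mathrm{AUC}^*-\mathrm{AUC}(\hat\beta)$;*
- *(c) $|\widehat{\mathrm{AUC}}-\mathrm{AUC}^*|$.*

*If $f/g$ is bounded, (a) holds in the supremum norm with an extra factor $1+\sup f/g$.*

## 6 Discussion

A narrow monotone bracket is enough to make a nearly optimal linear combination computable, and the loss is proportional to the mean width of the bracket up to a logarithmic factor. Exact validity of (1) is not needed.

The results have several limitations. They concern a new estimator, and do not sharpen the theory of the maximum smoothed likelihood estimator itself. They control diagnostic accuracy rather than $\beta$, which need not be identifiable here. The running time is a polynomial of high degree and the constants are large, so we make no claim about performance in small studies. It remains open whether $L\zeta_\kappa$ can be replaced by $C\zeta_\kappa$, and whether the scale $\kappa$ can be removed.

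## Appendix: Proofs

### A.1 Conventions and exponential weights

In proving Theorem 1, we may assume that $L\zeta_\kappa+L^2\sqrt{d/N}$ is below a small constant. Then $d,L\le N\le\kappa$, and at least $N/2$ observations survive truncation, except with probability $e^{-N/8}$. Until the end of A.4, $P$ and $E$ refer to the truncated and rescaled law.

Fix a nearly optimal bracket with direction $\beta_*$, and put $u=\beta_*^\top Z\in[-1,1]$. After rescaling, $\theta_\pm$ are $\kappa^2$-Lipschitz. Put
$$e(u)=\theta_+(u)-\theta_-(u),\qquad\zeta=Ee(u)\le2\zeta_\kappa+1/N.$$

Write $\pi a$ for $\int a\,d\pi$. For log-concave $\pi$ and affine $a$, Borell's inequality gives $\pi(|a|>t\,\pi|a|)\le Ce^{-t/C}$; see Lovász and Vempala (2007). We use two consequences.

- **(F1)** By Bernstein's inequality, except with probability $\kappa^{-C_1/C}$, the Monte Carlo means of $a$ and $|a|$ have error at most $\pi|a|/N$. Likewise, the average of $|a|$ over $J$ draws has error at most $\pi|a|/2$.
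- **(F2)** Suppose $|\ell|\le\eta(|a_1|+|a_2|)$, where the $a_i$ are affine with $\pi|a_i|\le1$ and $\eta$ is below a universal constant. Then $\log\pi e^\ell\le\pi\ell+C\eta^2$. This follows from $e^\ell\le1+\ell+\ell^2e^{|\ell|}$.

Every quantity whose expectation we take is bounded by a fixed power of $\kappa$. For large $C_1$, failures of (F1) therefore contribute at most $\kappa^{-3}$ to each expectation, and we omit these terms. We treat all draws as exact. Sampling to accuracy $\kappa^{-C}$ changes the law of the whole procedure by at most $1/N$ in total variation.

**Lemma 2.** *Let $\ell_1,\dots,\ell_T$, with $T\le N$, be $C\kappa^4$-Lipschitz updates on the unit ball of $\mathbb R^k$. Let $\pi_i$ be the distribution before the $i$th update. For every $\omega$ in the ball,*
$$\sum_{i\le T}\{\ell_i(\omega)-\log\pi_ie^{\ell_i}\}\le CkL.$$

*Proof.* The product $\prod_i\pi_ie^{\ell_i}$ is the uniform average of $\exp(\sum_i\ell_i)$. Shrink the ball towards $\omega$ by the factor $\kappa^{-5}$. The image has relative volume $\kappa^{-5k}$, and on it $\sum_i\ell_i\ge\sum_i\ell_i(\omega)-C$. ∎

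### A.2 The first stage

In this subsection, expectations include the training data and all randomization. The law of $(Z,D,Q)$ for a new observation is then the average of its laws over the $N_1$ rounds. We may assume that $\eta=\sqrt{dL/N_1}$ is small. Let $\varepsilon$ be a sufficiently large universal multiple of $\eta$.

**Lemma 3.** *(a) We have $|E(p-Q)|\le\varepsilon$, and $|E(p-Q)I(Q>c)|\le\varepsilon$ for all $c$.*

*(b) Let $0\le c_1\le c_2\le1$ and $-1\le v_1\le0\le v_2\le1$. Let $U$ be an affine function of $Z$ whose coefficient vector has norm at most $\kappa^4$. Suppose that $p\le c_1$ when $U<v_1$, and $p\ge c_2$ when $U>v_2$. Let $\bar U$ be $U$ clipped to $[v_1,v_2]$, and put $r(q)=\min(q-c_1,c_2-q)$. Then*
$$E\big[I(c_1\le Q\le c_2)\min\{(p-Q)\bar U,\ r(Q)\}\big]\le\varepsilon.$$

*Proof.* Whatever the value of $D$, Step 2 ensures that $(D-Q)H(Q)$ has conditional mean at most $1/N$. There are $O(N^2)$ test functions, each bounded by one. The standard regret bound for exponential weights (Cesa-Bianchi and Lugosi 2006, Chapter 2) gives, for each of them,
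$$\textstyle\sum(D-Q)h(Q)\le\sum(D-Q)H(Q)+C\sqrt{N_1L}.$$
Hence $E(D-Q)h(Q)\le C\eta$. Given $Z$, the label $D$ is independent of the quantities computed in Steps 1 and 2, so we may replace it by $p$. This proves (a).

For (b), first let $j=(c_1,c_2)$ be a pair of grid points. By (F1), $w_j\pi_j|U_\omega(Z)|\le2$. Also
$$w_j\pi_j(|U_\omega(Z)|-1)_+\ge1-w_j-C/N.$$
This is trivial when $w_j=1$, and otherwise follows from $w_js_j=1$. Thus (F2) gives
$$\log\pi_je^{\ell_j}\le\eta\{(D-Q)h_j(Q)-I(Q\in I_j)(1-w_j)r(Q)\}+C\eta^2.$$
Apply Lemma 2 at the point representing $U$, take expectations, and divide by $\eta N_1$. We obtain
$$E\,I(Q\in I_j)\Big[w_j\{(p-Q)U-r(Q)(|U|-1)_+\}+(1-w_j)r(Q)\Big]\le C\eta.$$

If $Q\in I_j$ and $U>v_2$, then $p-Q\ge r(Q)$ and $U-\bar U\ge(|U|-1)_+$. The case $U<v_1$ is symmetric. So the expression in braces is at least $(p-Q)\bar U$. A convex combination is at least the minimum of its terms, which proves (b) on the grid.

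For general $c_1$ and $c_2$, round both inwards to the grid. The hypotheses and the indicator are preserved, and $r$ changes by at most $1/N$. If the interval contains no grid point, there is nothing to prove. ∎

Define the regret at level $c$ by
$$\mathrm{Reg}(c)=E\{(p-c)_+-(p-c)I(Q>c)\}.$$
Its integrand is nonnegative.

**Lemma 4.** *For every $c\in[0,1]$, $\mathrm{Reg}(c)\le CL(\zeta+\varepsilon)$.*

*Proof.* The function $\Phi(c)=E(p-c)_+-E(Q-c)_+$ is 1-Lipschitz, and $\Phi(1)=0$. By Lemma 3(a), $\Phi(0)\le\varepsilon$ and $\mathrm{Reg}(c)\le\Phi(c)+\varepsilon$.

Redefine $\theta_\pm$ linearly outside $[-1,1]$ so that $\theta_\pm(-2)=0$ and $\theta_\pm(2)=1$. For $v\in[-2,2]$, put
$$R(v)=\max\{\Phi(c):\theta_-(v)\le c\le\theta_+(v)\}.$$
Then $R$ is $\kappa^2$-Lipschitz, $R(\pm2)\le\varepsilon$, and $\max R=\max\Phi$. Let $y\ge\varepsilon$, and let $(t_1,t_2)$ be a component of $\{R>y\}$. We claim that
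$$\frac1{t_2-t_1}\int_{t_1}^{t_2}\{R(v)-y\}\,dv\le\zeta+\varepsilon.\tag{4}$$

If $t_2-t_1\le\kappa^{-3}$, this follows from the Lipschitz property. Otherwise put $c_1=\theta_+(t_1)$ and $c_2=\theta_-(t_2)$. For $v\in(t_1,t_2)$, let $c_v$ be the smallest maximizer in the definition of $R(v)$. Since $\Phi\le y$ throughout the brackets at $t_1$ and $t_2$, we have $c_1<c_v<c_2$. Put $\gamma_v=(c_2-c_v)/(c_2-c_1)$ and
$$k_v(x)=\gamma_v(x-c_1)_++(1-\gamma_v)(x-c_2)_+-(x-c_v)_+.$$
This function vanishes outside $[c_1,c_2]$, and $0\le k_v\le r$ inside. Moreover,
$$E\{k_v(Q)-k_v(p)\}=\Phi(c_v)-\gamma_v\Phi(c_1)-(1-\gamma_v)\Phi(c_2)\ge R(v)-y.\tag{5}$$

The difference $k_v(Q)-k_v(p)$ is at most zero when $Q\notin[c_1,c_2]$, and at most $r(Q)$ otherwise. We need one more bound. Since $c_v$ lies in the bracket at $v$, monotonicity gives
$$(p-c_v)_+\le(p-c_v)I(u>v)+e(u).$$
Also $(Q-c_v)_+\ge(Q-c_v)I(u>v)$. Hence, for $Q\in[c_1,c_2]$,
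$$k_v(Q)-k_v(p)\le(p-Q)\{I(u>v)-\gamma_v\}+e(u).$$

Average over $v\in(t_1,t_2)$, and let $\bar\gamma$ be the average of $\gamma_v$. The factor in braces becomes
$$U=\frac{u-t_1}{t_2-t_1}-\bar\gamma\quad\text{clipped to }[-\bar\gamma,1-\bar\gamma].$$
We have $p\le c_1$ for $u<t_1$ and $p\ge c_2$ for $u>t_2$, and the coefficients of $U$ have norm at most $\kappa^4$. Lemma 3(b) and (5) now give (4).

Apply Markov's inequality on each component. The Lebesgue measure of $\{R>y+2(\zeta+\varepsilon)\}$ is at most half that of $\{R>y\}$. Starting at $y=\varepsilon$ and iterating $3L+3$ times gives a level whose superlevel set has measure less than $\kappa^{-3}$. By the Lipschitz property, $R$ exceeds that level by at most $1/\kappa$. ∎

### A.3 The second stage

Condition on the trained forecasters. Sets may depend on $(Z,Q_1,\dots,Q_{3L})$, and the conditional mean of $D$ given this vector is still $p$. Write $\mathrm{Cov}_A$ for covariance given $A$, and put $\bar p_A=E(p\mid A)$.

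**Lemma 5.** *Suppose that $S_A=E(p-c)I_A$ and $S_B=E(c-p)I_B$ are positive and at least $16\zeta$. Let $u_A$ and $u_B$ be independent, with the laws of $u$ given $A$ and given $B$. For all $\lambda_A,\lambda_B\in[2,4]$,*
$$\lambda_A\frac{P(A)\mathrm{Cov}_A(p,u)}{S_A}+\lambda_B\frac{P(B)\mathrm{Cov}_B(p,u)}{S_B}+E(u_A-u_B)\ge\frac12E|u_A-u_B|.$$

*Proof.* Each side is the integral over $v$ of the same expression with $u$ replaced by $\chi=I(u>v)$. It suffices to treat one $v$. Put $\alpha=P(\chi=0\mid A)$ and $\alpha'=P(\chi=1\mid B)$. The mean difference is $1-\alpha-\alpha'$, and the mean absolute difference is
$$\alpha\alpha'+(1-\alpha)(1-\alpha')\le\min\{1,\ \alpha+1-\alpha',\ \alpha'+1-\alpha\}.$$

Let $K_A=P(A)\mathrm{Cov}_A(p,\chi)$. Since $K_A=\alpha S_A-E\{I_A(p-c)(1-\chi)\}$,
$$K_A\ge\alpha S_A\ \text{ if }\theta_+(v)\le c,\qquad K_A\ge\alpha S_A-\zeta\ \text{ if }\theta_-(v)\le c.$$
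The second bound holds because $p-c\le e(u)$ on $\{u\le v\}$ in that case.

In every case, $K_A\ge-\zeta(1-\alpha)$. To see this, put $c'=\bar p_A-\zeta/P(A)$, so that
$$K_A=E\{I_A(p-c')\chi\}-\zeta(1-\alpha).$$
If $\theta_-(v)\ge c'$, the integrand is nonnegative. Otherwise the expectation equals $\zeta-E\{I_A(p-c')(1-\chi)\}$, which is again nonnegative.

Define $K_B$ in the same way. By symmetry, $K_B\ge-\zeta(1-\alpha')$ always, and
$$K_B\ge\alpha'S_B\ \text{ if }\theta_-(v)\ge c,\qquad K_B\ge\alpha'S_B-\zeta\ \text{ if }\theta_+(v)\ge c.$$
The left side of the desired inequality is therefore at least

- $\alpha+\frac34(1-\alpha')$, if $\theta_+(v)\le c$;
- $\alpha'+\frac34(1-\alpha)$, if $\theta_-(v)\ge c$;
- $\frac12+\alpha+\alpha'$, if $\theta_-(v)<c<\theta_+(v)$.

Each of these is at least half the mean absolute difference. ∎

The reference sample is reused in every round, so we need a uniform bound. Let $\mathcal C$ consist of the intersections of a set $\{Q_l>c\}$ or $\{Q_l\le c\}$, a slab $\{b^\top Z\in I\}$, and at most $6L+2$ balls or complements of balls. The balls refer to one seminorm of the form in Step 2, with arbitrary $b,\beta_1,\dots,\beta_J$.

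Such a set has $O(dL)$ real parameters. Each ball is defined by $2^{J+1}$ inequalities of degree two in these parameters. By Warren's bound, $s\ge k$ quadratic polynomials in $k$ variables have at most $(Cs/k)^k$ sign patterns (Goldberg and Jerrum 1995). Thus $\mathcal C$ picks out at most $\exp(CdL^2)$ subsets of $N$ points. By the Vapnik–Chervonenkis inequality, with probability at least $1-1/N$,
$$\sup_{A\in\mathcal C,\ c\in[0,1]}\Big[|(\hat P-P)I_A|+|(\hat P-P)\{(D-c)I_A\}|\Big]\le\nu:=CL\sqrt{d/N}.\tag{6}$$

**Lemma 6.** *Suppose that (6) holds, and consider a round with $\delta\ge1000\nu+32\zeta$. Given the history up to the end of Step 2, the round uses at most seven fresh observations on average. Up to the terms omitted under A.1,*
$$E\{\ell(\beta_*)-\log\pi e^\ell\}\ge\eta_0\delta^2/400.$$

*Proof.* *The selected pair.* Step 2(c) occurs at most $6L$ times, and each time it lowers $\hat S_+(A)$ and $\hat S_-(B)$ by at most $\delta_0$. Both therefore stay at least $\delta_0$. The two sets always lie in one ball of radius $\sigma$. On that ball, the range of $b^\top Z$ is covered by $2/h$ disjoint intervals of length $h\sigma$. Hence $\hat S_A,\hat S_B\ge\delta$. By (6),
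$$P(A)\ge S_A\ge\delta/2,\qquad 3S_A/\hat S_A\in[2,4],$$
and likewise for $B$. The mean number of fresh observations is $3+\delta/P(A)+\delta/P(B)\le7$.

Suppose $\sigma>\kappa^{-4}$. Then the selected pair has empirical mean distance at least $\sigma/8$. This is immediate in case (a). In case (b), Jensen's inequality and the triangle inequality show that both $A^\dagger$ and $B^\dagger$ have mean distance at most $\sigma/4$ from the centre of $O$. Every point outside $O$ is thus at mean distance at least $\sigma/4$ from either set.

By (6), the empirical and true probabilities of any ball, given $A$ or given $B$, differ by at most $2\nu/\delta$. Integrate over radii up to $2\sigma$, replacing one empirical law at a time. This gives
$$E\|Z_A-Z_B\|\ge\sigma/8-8\sigma\nu/\delta\ge\sigma/10\qquad\text{if }\sigma>\kappa^{-4}.\tag{7}$$

Let $I$ be the interval used to form the selected $A$. Since $\bar p_A\ge c$, the maximality of $I$ and (6) give
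$$P(A)\mathrm{Cov}_A(D,b^\top Z)\le\int_IE\{I_A(D-c)I(b^\top Z>y)\}\,dy\le2h\sigma\hat S_A.$$
The same bound holds for $B$, using $(c-D)I(b^\top Z\le y)$. Now
$$EW=3\delta\Big\{\frac{P(A)\mathrm{Cov}_A(D,Z)}{\hat S_A}+\frac{P(B)\mathrm{Cov}_B(D,Z)}{\hat S_B}\Big\},$$
and $b^\top V\le0$ by Step 1. Therefore
$$E\,b^\top(W+V)\le12h\delta\sigma=0.003\,\delta\sigma.\tag{8}$$

*The normalizing constant.* Let $\bar b$ be the exact mean of $\pi$, and put $\|z\|_\pi=\pi|\beta^\top z|$. For each fixed $z$, (F1) gives
$$\tfrac12\|z\|_\pi\le\|z\|\le3\|z\|_\pi,\qquad|(b-\bar b)^\top z|\le\|z\|_\pi/N.$$
The pairs drawn in Step 3 have conditional density at most $4/\delta^2\le N^2$ with respect to $P\otimes P$. By Fubini's theorem, these inequalities therefore hold for $W$ and $V$, outside an event of the kind omitted under A.1.

Put $\eta=\eta_0\delta$. Since $\|W\|\le3\sigma$ and $\|V\|\le2\sigma$, (F2) and (8) yield
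$$E\log\pi e^\ell\le\eta\delta\Big\{0.003-\frac{E\|Z_A-Z_B\|}{12\sigma}\Big\}+\frac{C\eta}N+C\eta^2.\tag{9}$$

*The value at $\beta_*$.* Apply Lemma 5 with $\lambda_A=3S_A/\hat S_A$ and $\lambda_B=3S_B/\hat S_B$. By (3),
$$E\ell(\beta_*)\ge\frac{\eta\delta}{4\sigma}E|u_A-u_B|\ge0.\tag{10}$$
If $\sigma>\kappa^{-4}$, (7) shows that the expression in braces in (9) is at most $-1/200$. If $\sigma\le\kappa^{-4}$, we use
$$\kappa^2E|u_A-u_B|\ge E\theta_-(u_A)-E\theta_-(u_B)\ge\bar p_A-\frac{\zeta}{P(A)}-c=\frac{S_A-\zeta}{P(A)}\ge\frac\delta4.$$
Then (10) gives $E\ell(\beta_*)\ge\eta\delta$. In both cases,
$$E\{\ell(\beta_*)-\log\pi e^\ell\}\ge\eta\delta/200-C\eta/N-C\eta^2.$$
This proves the lemma, since $\eta_0$ is small and $\delta\ge N^{-1/2}$. ∎

### A.4 Proof of Theorem 1

Every maximization in Section 3 has polynomially many distinct candidates, and polynomially many draws are needed. This proves the claim about computation.

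With $N_1=N/(18L)$, we have $\varepsilon\le CL\sqrt{d/N}$. Fix $c\in\Gamma$. By Lemma 4 and Markov's inequality, each trained forecaster has regret at most $CL(\zeta+\varepsilon)$ at $c$ with probability at least $1/2$. The forecasters are independent. Except with probability $(N+1)2^{-3L}$, every $c\in\Gamma$ therefore has such a forecaster. Condition on this event and on (6).

Put $M_*=C_2(L\zeta+L^2\sqrt{d/N})$, with $C_2$ large. A round with $\hat M>M_*$ has $\delta\ge\delta_*:=hM_*/(14L)$, and Lemma 6 applies to it. Give a run an unlimited supply of fresh data. Let $T$ be the number of rounds before the first with $\hat M\le M_*$, truncated at $N$. Lemmas 2 and 6 give
$$\eta_0\delta_*^2\,ET/400\le CdL,\qquad\text{so}\qquad ET\le\frac{CN}{C_2^2L}.$$
These rounds use at most $7ET$ observations on average, while a block holds $N/(6L)$. For large $C_2$, Markov's inequality shows that a run records some $\hat M\le M_*$ with probability at least $1/2$. The runs are conditionally independent, so $\hat\beta$ has $\hat M\le M_*$ except with probability $2^{-L}\le1/N$.

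Define
$$M(b)=\sup_{c\in[0,1],\,t}\min\Big[E\{(p-c)_+I(b^\top Z\le t)\},\ E\{(c-p)_+I(b^\top Z\ge t)\}\Big].$$
Rounding $c$ to the grid changes each term by at most $1/N$. For the sets of Step 1, the two terms exceed $E(p-c)I_A$ and $E(c-p)I_B$ by at most the regret of $Q_l$ at $c$. Hence
$$M(\hat\beta)\le M_*+\nu+CL(\zeta+\varepsilon)+1/N.$$
Returning to the untruncated law adds at most $P(|Z|>\kappa)\le\zeta_\kappa$.

It remains to show that $\Delta(b)\le4M(b)$ under the original law. Take $\epsilon>4M(b)$ and $0\le s<1-\epsilon$. Let $\varphi$ be a threshold rule for $b$ with false positive rate $G\varphi=s+\epsilon$. By continuity, some $c\in[0,1]$ satisfies
$$E(p-c)_+(1-\varphi)=E(c-p)_+\varphi.$$
This common value is at most $M(b)$. For every test $\varphi'$,
$$(1-c)(F\varphi'-F\varphi)+c(G\varphi-G\varphi')=2E(p-c)(\varphi'-\varphi)\le4M(b)<\epsilon.$$
If $G\varphi'\le s$, this forces $F\varphi'-F\varphi\le\epsilon$. Thus $\mathrm{ROC}_b(s+\epsilon)\ge\mathrm{ROC}^*(s)-\epsilon$. For $s\ge1-\epsilon$, this inequality is trivial. ∎

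### A.5 Proof of Theorem 3

Lemma 3 did not use a bracket, so it applies with $N_1=N$. Work in rescaled units, where $|u|\le2$. Reset $\psi$ to $0$ on $[0,\kappa^{-2})$ and to $1/2$ on $(2,\infty)$. The hypothesis is preserved. Put
$$s=\psi(|u|),\qquad x=|Q-1/2|,\qquad\Psi(a)=E(a-x)_+-E(a-s)_+.$$

Fix $\rho\ge\kappa^{-2}$ and let $a=\psi(\rho)$. For $0<v<\rho$, let $[\cdot]_v$ denote clipping to $[\psi(v),a]$. Then
$$E([s]_v-[x]_v)=\Psi(a)-\Psi(\psi(v)).$$
If $x>a$, then $[s]_v-[x]_v\le0$. If $x\le a$, then
$$[s]_v-[x]_v\le\min\{(s-x)I(|u|>v),\ a-x\}.$$

Let $\bar U$ be $u/\rho$ clipped to $[-1,1]$. The average of $(s-x)I(|u|>v)$ over $v\in(0,\rho)$ is $(s-x)|\bar U|$, which is at most $(p-Q)\bar U$. Lemma 3(b), with $c_1=1/2-a$ and $c_2=1/2+a$, gives
$$\Psi(\psi(\rho))\le\bar\Psi(\rho)+\varepsilon,\qquad\text{where }\ \bar\Psi(\rho)=\frac1\rho\int_0^\rho\Psi(\psi(v))\,dv.$$

Hence $\bar\Psi'(\rho)\le\varepsilon/\rho$ almost everywhere, and $\bar\Psi(\kappa^{-2})=0$. Taking $\rho=3$, we obtain
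$$Es-Ex=\Psi(1/2)\le\varepsilon\{1+\log(3\kappa^2)\}.$$
By Lemma 3(a), the rule $I(Q>1/2)$ has error at most $1/2-Ex+3\varepsilon$. The theorem follows. ∎

### A.6 Remaining proofs

*Proof of Theorem 2.* Exchanging the populations and negating the score preserves $\Delta$ and $\zeta_\kappa$. We may therefore take $N=n$.

Let $G$ be uniform on $2K$ points $x_1,x_1',\dots,x_K,x_K'$. For $\omega\in\{-1,1\}^K$, let $F_\omega$ give mass $(1+\alpha\omega_j)/(2K)$ to $x_j$ and $(1-\alpha\omega_j)/(2K)$ to $x_j'$. Assume $\alpha\le1/2$ and $\alpha^2\le K/(6n)$. Changing one sign gives a Kullback–Leibler divergence of at most $3n\alpha^2/K$ between the laws of the data. Their total variation distance is then at most $1/2$.

Let $\varphi$ be a best threshold rule for $\hat T$ with $G\varphi=1/2$. Its true positive rate is
$$\frac12+\frac\alpha{2K}\sum_j\omega_j\{\varphi(x_j)-\varphi(x_j')\}.$$
For uniform $\omega$, each summand has mean at most $1/2$. Since $\mathrm{ROC}^*(1/2)=(1+\alpha)/2$, the mean vertical gap is at least $\alpha/4$. By (2), $E\Delta(\hat T)\ge\alpha/10$ for some $\omega$.

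First take $K=\lfloor d/2\rfloor$ and $\alpha=\sqrt{K/(6n)}$, and let the points be coordinate vectors. The normalized vector of signs and a link with slope at most $\sqrt d$ give $\zeta_\kappa=0$. Next take $K=2n$, $\alpha=\zeta/2$, and any distinct points in the unit ball. Constant brackets give $\zeta_\kappa\le\zeta$. The larger of the two lower bounds proves the theorem. ∎

*Proof of Lemma 1.* Define
$$\theta_\pm(v)=\kappa\int_0^{1/\kappa}\theta(v\pm\epsilon_2\pm y)\,dy\pm\epsilon_1,$$
clipped to $[0,1]$. These functions form a bracket. Its width at $\beta^\top Z$ is at most
$$2\epsilon_1+\kappa\int_0^{1/\kappa}\{\theta(\xi(Z)+2\epsilon_2+y)-\theta(\xi(Z)-2\epsilon_2-y)\}\,dy.$$
Take expectations, using the density bound and $\int\{\theta(v+a)-\theta(v-a)\}\,dv\le2a$. ∎

*Proof of Corollary 1.* Condition on $\hat\beta$. By the Dvoretzky–Kiefer–Wolfowitz inequality, with probability at least $1-1/N$, the empirical and true error rates of all its threshold rules differ by at most $C\sqrt{\log N/N}$. This bounds the Lévy distance between $\widehat{\mathrm{ROC}}$ and $\mathrm{ROC}_{\hat\beta}$. Theorem 1 then gives (a). Two ROC curves at Lévy distance $\epsilon$ have areas within $2\epsilon$, which gives (b) and (c). The last claim holds because $\mathrm{ROC}^*$ is Lipschitz with constant $\sup f/g$. ∎
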